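# Where the Linear Reward-Inaction Algorithm Stops: Fictitious Play with Elimination in Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract:**

With a fixed stepsize λ, the linear reward-inaction (LRI) algorithm converges to a pure action profile in every finite game, even one with no pure strategy equilibrium. We ask which profile it selects when λ is small. We show that on a logarithmic scale the algorithm is fictitious play with one extra rule: an action is discarded for good once its cumulative payoff trails the leader's by λ⁻¹log(1/λ). Four consequences follow. In a 2x2 game without pure equilibria, the algorithm stops at the profile reached by the least profitable step of the best reply cycle. In Shapley's game the selected profile need not have a limit: it travels around the cycle periodically in log log(1/λ). On an open set of 4x4 games and initial conditions, one player ends up with a strictly dominated action with probability tending to 1. Finally, the algorithm can miss the unique pure equilibrium of an identical payoff game with probability tending to 1. The last result settles, in the negative, a question of Brock, Marimon, Rust and Sargent about the Narendra-Wheeler theorem.

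---

The standard way to study a learning algorithm with a small stepsize is to replace it by a differential equation. For the linear reward-inaction (LRI) algorithm this is the replicator equation, and Brock, Marimon, Rust and Sargent (1988) noticed that the replacement leads to a paradox. In a game with no pure strategy equilibrium every vertex of the strategy space is unstable for the differential equation, yet the algorithm converges to a vertex with probability 1. They concluded that the convergence proof of Narendra and Wheeler for identical payoff games appeared to be flawed, and left open whether the theorem itself is true. The paradox raises another question, which they did not ask. If the algorithm has to stop at a vertex that is not an equilibrium, which one does it choose?

One might expect the choice to be an accident of sampling. We find that it is often asymptotically deterministic, and that it is governed by another of the algorithms in their paper, namely fictitious play. Section 2 proves, for every finite game with positive payoffs, that the logarithms of the LRI probabilities follow fictitious play with elimination of actions that fall too far behind. Section 3 identifies the final vertex in 2x2 games without pure equilibria. Section 4 shows that in Shapley's game, replacing λ by roughly $\lambda^{1.47}$ moves the final vertex one step along the best reply cycle. It also shows that if each player is given an additional, strictly dominated action, one of them ends up using it forever. Section 5 gives a counterexample to the Narendra-Wheeler theorem as Brock et al. state it.

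The idea behind the proofs is that an action whose probability is much larger than λ is sampled often enough for its log probability to record its cumulative payoff accurately. An action whose probability is much smaller than λ is unlikely ever to be sampled again. The time spent between these two regimes is negligible. The replicator equation misses the second regime, since it lets an action recover from an arbitrarily small probability.

The existing theory of the algorithm, known in economics as the model of Cross (1973), rests on Norman (1972). Sastry, Phansalkar and Thathachar (1994) relate it to the stable rest points of the differential equation. Börgers and Sarin (1997) prove the approximation on finite horizons and stress that it fails asymptotically. Chasparis (2017) removes the absorbing states by perturbing the algorithm. We know of no result that identifies the final vertex of the unperturbed algorithm when the differential equation cycles.

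Several of our ingredients come from elsewhere. The link between the replicator equation and fictitious play is due to Gaunersdorfer and Hofbauer (1995) and Hofbauer, Sorin and Viossat (2009); see also Biggar and Papadimitriou (2026). Piecewise linear limits on a logarithmic scale appear in the population models of Durrett and Mayberry (2011) and Champagnat, Méléard and Tran (2021). Theorem 2 is a counterpart of the "law of the weakest" that Berr, Reichenbach, Schottenloher and Frey (2009) obtained for three competing species by simulation and scaling arguments. The game in Theorem 4 is built like that of Dekel and Scotchmer (1992), in which a dominated action survives under the discrete time replicator map. Their effect disappears for small steps (Cabrales and Sobel, 1992), and dominated actions vanish under the replicator equation (Samuelson and Zhang, 1992) and under reinforcement with decreasing steps (Beggs, 2005). In our example the failure becomes certain as the step goes to zero.

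## 2. The LRI Algorithm as Fictitious Play with Elimination

There are finitely many players, and player $i$ has a finite set $A_i$ of actions. We regard these sets as disjoint, so an action $e$ determines its owner $i$. A *vertex* is a profile $a\in A=\prod_i A_i$. Throughout we assume

**(A1)** There is $m>0$ such that $m\le u_i(a)\le 1$ for all $i$ and $a$.

At play $n$ the players draw a profile $a(n)$, independently of one another, from their current probabilities $p(n)$. These are then updated by

$$p_e(n+1)=p_e(n)+\lambda u_i(a(n))\,[\,I\{a_i(n)=e\}-p_e(n)\,],\qquad e\in A_i, \tag{1}$$

where $0<\lambda<1$. From any state, the most likely profile is repeated forever with a probability bounded below in terms of λ. By Lévy's zero-one law, play is almost surely constant from some time on, and $p(n)$ converges to that profile. We call it the *final vertex*.

Let $r_e(a)=u_i(e,a_{-i})-u_i(a)$ be the gain from deviating to $e$. Extend $r_e$ linearly to distributions on $A$, and identify $p$ with the product distribution. The conditional mean of the increment in (1) is $\lambda p_e r_e(p)$, so the associated differential equation is the replicator equation

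$$dP_e/dt=P_e\,r_e(P)\equiv F_e(P). \tag{2}$$

We write "whp" for "with probability tending to 1 as $\lambda\to0$". Put

$$L=\log(1/\lambda),\qquad K=\log\log L .$$

Let $n_e$ be the first $n\ge0$ with $p_e(n)\le\lambda/K$. We say that $e$ is *dead* from play $n_e$ on. The name is justified by a familiar estimate (compare Lamberton, Pagès and Tarrès, 2004).

**Lemma 1** If $p_e(0)\le1/2$, the probability that $e$ is never played is at least $\exp\{-2p_e(0)/(m\lambda)\}$.

**Proof** After $j$ plays in which $e$ is not chosen, its probability is at most $x_j=p_e(0)(1-m\lambda)^j$. The probability in question is therefore at least $\prod_j(1-x_j)\ge\exp\{-2\sum_jx_j\}$. ∎

In particular, whp no dead action is ever played, uniformly in the initial state. The next lemma says that an action keeps accurate accounts right up to its death.

**Lemma 2** Whp, uniformly in the initial state, for every $e$ with $n_e>0$ and every $n\le\min(n_e,K^{1/4}L/\lambda)$,

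$$\Big|\log p_e(n)-\log p_e(0)-\lambda\sum_{j<n}r_e(p(j))\Big|\le L/\sqrt K . \tag{3}$$

**Proof** By Markov's inequality it suffices to show that the maximum of the left side has expectation $O(LK^{-3/4})$. For $n\le n_e$ we have $p_e(n)\ge(1-\lambda)\lambda/K$. Hence $\log p_e(n)$ differs by $O(\log K)$ from $V(n)=\log(p_e(n)+K\lambda)$. Write

$$\xi_j=\frac{p_e(j+1)-p_e(j)}{p_e(j)+K\lambda},\qquad \pi_j=\frac{p_e(j)}{p_e(j)+K\lambda},$$

so that $V(j+1)-V(j)=\log(1+\xi_j)$. We have $|\xi_j|\le1/K$, and so $|\log(1+\xi_j)-\xi_j|\le\xi_j^2$. Given the past, $\xi_j$ has mean $\lambda\pi_jr_e(p(j))$ and second moment at most

$$\lambda^2p_e(j)/(p_e(j)+K\lambda)^2\le\lambda/K.$$

Thus $E\sum_j\xi_j^2=O(LK^{-3/4})$ over the range considered. By Doob's inequality, the maximum of the centered sum of the $\xi_j$ has expectation $O(\sqrt L)$.

Since $|r_e|\le1$, it remains to bound $\lambda\sum_j(1-\pi_j)$. Plays with $p_e(j)>K^2\lambda$ have $1-\pi_j\le1/K$ and contribute $O(LK^{-3/4})$. Call the other plays before $n_e$ *low*. Cover them by disjoint blocks of $J=\lceil3\log K/(m\lambda)\rceil$ plays, each block starting at the first low play not yet covered. If $e$ is not chosen during a block, it is dead at the end of the block. By Lemma 1 this has conditional probability at least $\exp\{-2K^2/m\}$. So the expected contribution of the low plays is at most $\lambda J\exp\{2K^2/m\}=L^{o(1)}$. ∎

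We now describe the limiting process. Its unit of time is $L/\lambda$ plays.

**Definition** An *elimination path* consists of a measurable family $(\mu_t)_{t\ge0}$ of distributions on $A$ and, for each action, a *lag* $D_e(t)$ and a *death time* $\tau_e\in[0,\infty]$, such that:

(E1) $D_e(t)=D_e(0)-\int_0^tr_e(\mu_s)\,ds$ for all $t$.

(E2) $0\le D_e(t)\le1$ for $t\le\tau_e$, and $D_e(\tau_e)=1$ if $\tau_e<\infty$.

(E3) For almost every $t$, $\mu_t$ gives weight to $e$ only if $t<\tau_e$ and $D_e(t)=0$.

Suppose $D(0)=0$. For two actions of the same player, $D_e(t)-D_f(t)$ is then the amount by which $f$ has outperformed $e$ against the opponents' past play. So each player uses a best reply to that play among his living actions, and an action dies when it falls one unit behind. An action whose lag only touches 1 may or may not die. With two players and no deaths, this is continuous time fictitious play.

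**Theorem 1** There are events $G_\lambda$, whose probabilities tend to 1 uniformly in the initial state, with the following property. Take any sequence $\lambda\to0$, any initial states, and any sample paths in $G_\lambda$. Then there are a subsequence and an elimination path such that, for every $e$,

$$\frac{\lambda n_e}{L}\to\tau_e,\qquad \min\Big\{1,\ -\frac{\log p_e(\lfloor tL/\lambda\rfloor)}{L}\Big\}\to D_e(\min(t,\tau_e)) \tag{4}$$

locally uniformly in $t$. If $\tau_e<\infty$, then far enough along the subsequence $e$ is not part of the final vertex.

**Proof** Let $G_\lambda$ be the event that the conclusion of Lemma 2 holds and no dead action is ever played. Put $\mu^\lambda_t=p(\lfloor tL/\lambda\rfloor)$ and

$$D^\lambda_e(t)=\min\{1,-\log p_e(0)/L\}-\int_0^tr_e(\mu_s^\lambda)\,ds .$$

These functions are 1-Lipschitz. Pass to a subsequence along which they converge locally uniformly, the numbers $\lambda n_e/L$ converge in $[0,\infty]$, and $\mu^\lambda$ converges weak-* in $L^\infty$. The limit satisfies (E1).

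If $n_e=0$, then $D_e^\lambda(0)=1$. Otherwise (3) gives $D_e^\lambda=-\log p_e/L+o(1)$ on bounded time intervals, up to and including the time of death. The right side lies within $o(1)$ of $[0,1]$, and equals $1+o(1)$ at death. After death $p_e$ decreases to 0. This proves (E2), (4) and the last assertion.

Finally, $p_e\to0$ uniformly on any compact interval on which either $t>\tau_e$, or $t<\tau_e$ and $D_e>0$. This proves (E3). ∎

We call the paths obtained in this way *limit paths*. To show that whp the final vertex lies in a set $S$, it suffices to show that on every limit path each vertex outside $S$ contains an action that dies. Otherwise we could apply Theorem 1 to a sequence of sample paths ending at one fixed vertex outside $S$.

A fixed interior initial state gives $D(0)=0$. All actions are then tied, and there may be many elimination paths. The role of the replicator equation is to choose among them.

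**Lemma 3** Fix an interior initial state, and let $P$ solve (2) from that state. There is $t_0>0$ such that the events $G_\lambda$ can be chosen so that every limit path satisfies, along its subsequence,

$$D_e(t)=\lim\,-\log P_e(tL)/L,\qquad 0\le t\le t_0 . \tag{5}$$

**Proof** The martingale part of (1) has increments $O(\lambda)$. By Doob's inequality, whp and uniformly in the initial state,

$$p(\lfloor t/\lambda\rfloor)=p(0)+\int_0^tF(p(\lfloor s/\lambda\rfloor))\,ds+M(t),\qquad\sup_{t\le L^2}|M(t)|\le\lambda^{1/3}. \tag{6}$$

Include this in $G_\lambda$. Let $c$ be a Lipschitz constant for $F$ and put $t_0=1/(6c)$. Gronwall's inequality gives $|p(\lfloor t/\lambda\rfloor)-P(t)|\le\lambda^{1/6}$ for $t\le t_0L$. Since $\log P_e(t)=\log P_e(0)+\int_0^tr_e(P)$, (5) follows. ∎

Two familiar properties of the replicator equation carry over to the final vertex.

**Corollary 1** Fix an interior initial state.

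(a) If $P(t)$ converges to a strict equilibrium $a^*$, then whp the final vertex is $a^*$.

(b) Whp the final vertex survives iterated deletion of actions that are strictly dominated by pure actions.

**Proof** (a) By (5), each $e$ outside $a^*$ has $D_e(t)=|r_e(a^*)|t$ for small $t$. While these lags are positive $\mu_t=a^*$, so they keep growing, and these actions die.

(b) Suppose the actions deleted in earlier rounds get no weight from μ, and $f$ dominates $e$ against the remaining profiles by at least $\delta>0$. Then $D_e(t)\ge D_f(t)+\delta t$. Thus $D_e(t)\ge\delta t$ for $t\le\tau_f$, and $D_e(\tau_f)>1$ if $\tau_f$ is finite. In either case $e$ dies and never gets weight. Induction completes the proof. ∎

## 3. Convergence in 2x2 Games without Pure Strategy Equilibria

In a 2x2 game with no pure equilibrium, the four vertices form a cycle. At each step of the cycle one player switches to his best reply and makes a positive *gain*. Interior solutions of (2) stay away from the boundary, so they suggest no final vertex at all.

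**Theorem 2** In a 2x2 game with no pure equilibrium, from any interior initial state, whp the final vertex is one that the best reply cycle enters by a step of smallest gain.

**Proof** For an action $e$, let $e'$ be its owner's other action. Let $v_e$ be the vertex formed by $e'$ and the opponent's best reply to $e'$, and let $w_e$ be the gain of the step into $v_e$. At any vertex $a$, one unused action has $r_e(a)$ equal to the outgoing gain and $w_e$ equal to the incoming gain. The other has $r_e(a)$ equal to minus the incoming gain and $w_e$ equal to the outgoing gain. Therefore

$$\sum_ew_er_e(a)=0\quad\text{for every }a, \tag{7}$$

and $\sum_ew_eD_e$ is constant on every elimination path.

Let $g=\min_ew_e$. Choose $\varepsilon\in(0,1)$ so that $h=(1+\varepsilon)g$ is less than every $w_e$ that exceeds $g$. The function $H(p)=-\sum_ew_e\log p_e$ tends to infinity along the algorithm, and it rises by at most $O(\lambda)$ in one play. So the first play at which $H\ge hL$ is finite, and there $H=hL+O(\lambda)$. Restart the algorithm at this stopping time and apply Theorem 1. Every limit path has $\sum_ew_eD_e\le h$, with equality unless some action dies at time 0.

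We claim that some action dies. Suppose not. Each player always has an action with lag 0. Since $h>0$, at every time at least one player also has an action with positive lag, and so uses a single action near that time. The difference between the opponent's lags then moves at constant nonzero speed in favor of his best reply. Hence play goes around the best reply cycle, spending at most $1/g$ at each vertex. At the moment it enters $v_e$, all lags other than $D_e$ vanish, so $D_e=h/w_e$. When $w_e=g$ this exceeds 1, contradicting (E2).

Let $e$ be the first action to die. Since $D_e(\tau_e)=1$, we have $w_e\le h$, and hence $w_e=g$. The other three lags are at most ε at that time. From then on the owner of $e$ uses only $e'$. Let $f$ be the opponent's best reply to $e'$. Its lag cannot increase, so $f$ never dies and $D_f\ge0$. Meanwhile $D_{f'}-D_f$ grows at rate $g$, so $f'$ dies. The only vertex containing neither $e$ nor $f'$ is $v_e$. ∎

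Consider the third example of Brock et al., with payoff matrix

$$\begin{bmatrix}1,\,2&4,\,1\\2,\,1&1,\,2\end{bmatrix}.$$

Normalize by dividing each player's payoffs by his largest payoff. The cycle $(1,1)\to(2,1)\to(2,2)\to(1,2)\to(1,1)$ has gains $1/4,\ 1/2,\ 3/4,\ 1/2$. So whp the algorithm stops at $(2,1)$, whatever the interior initial state. This is not the vertex at which the incentive to deviate is weakest, which is $(1,1)$.

The argument extends to some larger games.

**Corollary 2** In a two-player constant-sum game with a unique equilibrium $p^*$, from any interior initial state, whp the final vertex lies in the support of $p^*$. If that support is 2x2, the final vertex is given by Theorem 2 applied to the support.

**Proof** Let $S$ be the set of actions used by $p^*$. When the equilibrium is unique, every action outside $S$ earns strictly less than the value against it (Bohnenblust, Karlin and Shapley, 1950). It follows that $\sum_ep_e^*r_e(\mu)\ge0$ for every μ, strictly so if μ gives weight outside $S$.

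On a limit path $\sum_ep^*_eD_e$ starts at 0 and cannot increase. By (E2), the lags in $S$ stay at 0, no action in $S$ dies, and μ gives no weight outside $S$. For almost every $t$ we then have $r_e(\mu_t)=0$ on $S$, so the marginals of $\mu_t$ form an equilibrium of the game restricted to $S$. That game has no equilibrium besides $p^*$, since mixing a little of another one into $p^*$ would give a second equilibrium of the full game. Hence the lags outside $S$ grow at fixed positive rates.

For a large fixed $T$, therefore, whp after $TL/\lambda$ plays all actions outside $S$ are dead and those in $S$ have probability $\lambda^{o(1)}$. If the support is 2x2, the proof of Theorem 2 applies from that time on, with $H$ summed over $S$. ∎

## 4. Convergence in Shapley's Game, and to Dominated Actions

Consider the payoff matrix

$$\left[\begin{array}{ccc|c}1,\,0&0,\,1&0,\,0&\frac13,\ \frac13-\varepsilon\\0,\,0&1,\,0&0,\,1&\frac13,\ \frac13-\varepsilon\\0,\,1&0,\,0&1,\,0&\frac13,\ \frac13-\varepsilon\\\hline\frac13-\varepsilon,\ \frac13&\frac13-\varepsilon,\ \frac13&\frac13-\varepsilon,\ \frac13&\frac13-\varepsilon,\ \frac13-\varepsilon\end{array}\right]. \tag{8}$$

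The upper left 3x3 block is the game of Shapley (1964). For $\varepsilon>0$, action 4 is strictly dominated by the equal mixture of actions 1, 2 and 3. To satisfy (A1) we replace each entry $x$ by $(1+x)/3$. In this section we make the unit of time three times as long, so that lags and log probabilities move at the rates given by (8).

The best reply cycle of Shapley's game is

$$v_0=(1,1),\ v_1=(1,2),\ v_2=(2,2),\ v_3=(2,3),\ v_4=(3,3),\ v_5=(3,1),$$

with subscripts read mod 6. At $v_k$ exactly one player, the *mover*, is not using a best reply. If a player uses action $j$ at $v_k$, we call $j,\ j+1,\ j-1$ (mod 3) his *current*, *next* and *previous* actions, and we list lags in that order. The lags are *in position $k$ with data* $z=(\alpha,\beta,\gamma)$ if the mover's lags are $(0,\alpha,\beta)$ and the other player's are $(0,\gamma,0)$.

Suppose an elimination path of Shapley's game is in such a position, with positive data. The mover must use his current action. This immediately breaks the other player's tie, so $\mu=v_k$. After time $s$ the lags are

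$$(0,\ \alpha-s,\ \beta)\quad\text{and}\quad(0,\ \gamma+s,\ s). \tag{9}$$

If the mover's next action is alive, this *phase* ends at $s=\alpha$, in position $k+1$ with data

$$Bz=(\alpha+\gamma,\ \alpha,\ \beta).$$

The eigenvalues of $B$ are the root $\rho=1.4655\ldots$ of $\rho^3=\rho^2+1$, with eigenvector $z^*=(1,\rho^{-1},\rho^{-2})$, and a complex pair of modulus $\rho^{-1/2}$.

To use Lemma 3 we need the same description for the replicator equation. Let $x_i$ and $y_j$ be the log probabilities of rows and columns 1, 2, 3, and let $\bar p,\bar q$ be the conditional distributions on these actions. The *gap* of a row is $\max_lx_l-x_i$, and similarly for columns. We allow errors in the equations:

$$|(x_i-x_l)'-(\bar q_i-\bar q_l)|\le\eta,\qquad|(y_j-y_l)'-(\bar p_{j-1}-\bar p_{l-1})|\le\eta . \tag{10}$$

For Shapley's game itself, $\eta=0$.

**Lemma 4** Let (10) hold with η small. Suppose the gaps are in position $k$ with data $z$, where α is large and $\alpha/3\le\beta,\gamma\le\alpha$. Then after a time $\alpha+O(1+\eta\alpha)$ they are in position $k+1$ with data $Bz+O(1+\eta\alpha)$. The implied constants are absolute.

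**Proof** By symmetry take $k=0$. Follow the path as long as $s\le2\alpha$, $y_1>y_2$ and $y_1-y_3>\alpha/6$. During this time $\bar q_1\ge\bar q_2$ and $\bar q_1-\bar q_3\ge2/5$. Hence $x_1-x_2\ge\alpha/4$ and $x_1-x_3\ge s/3$, so $1-\bar p_1$ has bounded integral. By (10),

$$y_1-y_2=\alpha-s+O(1+\eta\alpha),\qquad y_1-y_3=\beta+O(1+\eta\alpha).$$

The first condition to fail is therefore $y_1>y_2$, and it fails at time $\alpha+O(1+\eta\alpha)$. The same two formulas show that $1-\bar q_1$ has integral $O(1+\eta\alpha)$ up to that time. By (10) again, $x_1-x_2=\gamma+s$ and $x_1-x_3=s$, with errors of that size. ∎

Write $z=cz^*+z^\perp$, with $z^\perp$ in the invariant plane of the complex eigenvalues. Use a norm on that plane which $B$ contracts. Fix a cone $\mathcal C=\{c>0,\ |z^\perp|<\delta c\}$. If δ is small, then for η small enough and α large enough the step in Lemma 4 keeps the data in $\mathcal C$, and successive data satisfy

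$$\alpha_{k+1}/\alpha_k,\quad\alpha_k/\beta_k,\quad\beta_k/\gamma_k\ \in\ (1.45,\ 1.48). \tag{11}$$

Phase $k$ then begins by time $3\alpha_k+O(1)$.

Call an initial state *cyclic* if its replicator trajectory reaches position 0, at some positive time, with data in $\mathcal C$ and α above the required size. The tie $x_1=x_3$ is crossed transversally, so cyclic states form a nonempty open set. When $\eta=0$ we have $c_{k+1}=\rho c_k+O(1)$ and $z_k^\perp=O(1)$. Therefore

$$z_k=C\rho^kz^*+O(1) \tag{12}$$

for a constant $C>0$ that depends on the initial state.

**Theorem 3** In Shapley's game, fix a cyclic initial state and put

$$\theta(\lambda)=\frac{\log\log(1/\lambda)-\log C}{\log\rho}.$$

If $\lambda\to0$ with $\theta(\lambda)$ bounded away from the integers, then whp the final vertex is $v_{\lceil\theta(\lambda)\rceil}$. In particular the distribution of the final vertex has no limit as $\lambda\to0$.

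**Proof** Let $k=\lceil\theta(\lambda)\rceil$. Pass to a subsequence on which $k$ is constant mod 6 and $C\rho^k/L\to\alpha\in(1,\rho)$. By (5) and (12), for a large fixed $j$ every limit path passes through position $k-j$ with data $\alpha\rho^{-j}z^*$, before anything has died. It then follows (9).

No lag exceeds $\alpha/\rho<1$ until phase $k-1$. During that phase, the action needed to leave $v_k$ has its lag rise to $\alpha>1$, and it dies. Nothing else dies in that phase. So the path reaches $v_k$ and stays there forever. By (9), the other player's two unused actions die, while the mover's previous action $e$ keeps the lag $\alpha/\rho\in(2/3,1)$.

Thus for a large fixed $T$, whp after $TL/\lambda$ plays we have $p_e\le\lambda^{1/2}$, and every other action outside $v_k$ is dead. Action $e$ earns the same reward as the mover's current action against the opponent's remaining action. By (1), the process that equals $p_e$ until one of these dead actions is played, and 0 afterwards, is a nonnegative supermartingale. The probability that it converges to 1 is at most $\lambda^{1/2}$. ∎

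In this proof the mover is stuck because he has discarded his best reply. Action 4 of (8) never does as badly as the worst of the other three actions, apart from the small penalty ε. It is therefore still available when the best reply has been lost. This shows that Corollary 1(b) does not extend to domination by mixed strategies.

**Theorem 4** For every sufficiently small $\varepsilon>0$ there are a neighborhood of the game (8) and a nonempty open set of initial states with the following property. In each of these games action 4 is strictly dominated for both players, and from each of these states, whp one of the players uses action 4 at the final vertex.

**Proof** Let all payoffs be within η of (8), where $\eta<\varepsilon/4$ is small. Then action 4 is still dominated by the equal mixture. Take initial states at which each player has $P_4<\eta(P_1P_2P_3)^{1/3}$. Domination preserves this inequality under (2). Hence $P_4<\eta$ always, and (10) holds with $O(\eta)$ in place of η. Require also that the state be cyclic. These conditions can be met in the game (8), and they are open jointly in the game and the state.

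Apply (5) to the last phase that begins before $t_0L$, with $t_0$ small. By (11) its data are of order $L$. So every limit path is in some position, with data in $\mathcal C$, before anything has died. By (E1), each player's fourth lag is

$$D_4(t)=\tfrac13[D_1(t)+D_2(t)+D_3(t)]+O(\varepsilon t). \tag{13}$$

Consider a phase $k$ that starts with all actions alive, so that $\alpha_k\le1$. It takes place at times $O(\alpha_k)$. The lags follow (9) up to $O(\eta\alpha_k)$, and (13) keeps both fourth lags positive. Thus play is $v_k$ throughout the phase, the new data lie in $\mathcal C$, and (11) continues to hold.

None of the mover's actions dies in this phase. The other player's fourth lag is at most

$$(\alpha_{k+1}+\beta_{k+1})/3+O(\varepsilon)<0.85,$$

so his action 4 survives. His previous action can die only after his next action has died.

Since the $\alpha_k$ grow geometrically, there is a first phase that starts with some action dead. By the preceding paragraph, at the start of that phase the mover's next action is dead, while his action 4 and all of the other player's actions are alive. By (11) its data satisfy

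$$1\le\alpha<1.48,\qquad\beta>0.67,\qquad\gamma>0.45.$$

For $s\le3/2$ the mover's fourth lag is $(\alpha+\beta-s)/3+O(\varepsilon)>0$, and the lag of his previous action stays near β. So neither player changes his action. At $s=3/2$ the other player's unused actions have lags $\gamma+3/2$, $3/2$ and $(\gamma+3)/3$, up to $O(\varepsilon)$. All three exceed 1, so these actions are dead.

The other player now uses one action forever. Against it the mover's action 4 earns $1/3+O(\varepsilon)$, and his other living actions earn $O(\eta)$. The lag of action 4 therefore cannot increase, so it never dies. The lags of the others grow linearly, and they die. ∎

Splitting an action into identical copies does not change the evolution of its total probability under (1). The open sets in Theorems 3 and 4 contain rational points. Both phenomena therefore also occur, in larger games, when the players start from the uniform distribution.

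## 5. Convergence in Identical Payoff Games

Brock et al. report the theorem of Narendra and Wheeler (see Wheeler and Narendra, 1986) as follows: in an identical payoff game with a unique pure strategy equilibrium, the LRI algorithm converges to that equilibrium with probability $1-O(\lambda)$. They suspected its definition of stability. The trouble lies rather in the claim, displayed as their equation (39), that the differential equation approximates the algorithm uniformly in time. An action can die while the trajectory lingers near an unstable mixed equilibrium.

Let $0<\kappa\le1/100$, and let both players have the payoff matrix

$$U=\begin{bmatrix}\frac14&\frac12+\kappa&\frac12+2\kappa\\[2pt]\frac12+\kappa&\frac12&\frac14\\[2pt]\frac12+2\kappa&\frac14&\frac12+3\kappa\end{bmatrix}.$$

The best replies to actions 1, 2, 3 are 3, 1, 3. So $(3,3)$ is the only pure equilibrium. It is strict, and it gives the highest payoff in the game. Let $p^\circ$ be the state in which both players use $(1/4,1/2,1/4)$.

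**Theorem 5** Uniformly over initial states within distance $\lambda^{13\kappa}$ of $p^\circ$, the probability that the algorithm converges to $(3,3)$ tends to 0.

**Proof** Since $U$ is symmetric, the solution of (2) from $p^\circ$ has both players using the same vector $P=(P_1,P_2,P_3)$. It satisfies

$$\begin{aligned}(\log P_2/P_3)'&=-\kappa P_1+\tfrac14P_2-(\tfrac14+3\kappa)P_3,\\(\log P_2/P_1)'&=(\tfrac14+\kappa)P_1-\kappa P_2-(\tfrac14+2\kappa)P_3.\end{aligned}$$

The starting point lies in the region where $P_3\le P_2/2$ and $P_1\le P_2$. In this region the first expression is at least $P_2/10\ge1/25$, and the second is positive when $P_1=P_2$. So the region is invariant and $P_3\to0$. The second equation then gives

$$P(t)\to p^*=(4\kappa,\ 1+4\kappa,\ 0)/(1+8\kappa).$$

At this point action 3 has $r_3=\kappa p_1^*-p_2^*/4<-1/5$. On the tangent space of the product of simplices, the Jacobian of $F$ at $(p^*,p^*)$ has eigenvalues $\pm\kappa p_2^*$, and $r_3$ twice. Choose an inner product in which the quadratic form of this Jacobian is at most $\tfrac32\kappa|\cdot|^2$.

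On the event (6), put $\Delta(t)=p(\lfloor t/\lambda\rfloor)-M(t)-(P(t),P(t))$. By Gronwall's inequality, $\Delta=O(\lambda^{13\kappa})$ up to any fixed time. After a suitable fixed time $P$ stays close to $p^*$. From then on, as long as Δ remains small,

$$|\Delta|'\le2\kappa|\Delta|+O(\lambda^{1/3}).$$

Hence $\Delta(t)=O(\lambda^{13\kappa}e^{2\kappa t})=O(\lambda^\kappa)$ for all $t\le6L$. The integral of $r_3(p)$ over $[0,6L]$ is therefore at most $-6L/5+o(L)$.

If action 3 were still alive at the end of this interval, (3) would make its probability at most $\lambda^{6/5-o(1)}$, which is less than $\lambda/K$. So whp action 3 dies and is never played again. ∎

Splitting action 2 into two copies gives a 4x4 identical payoff game with a unique pure equilibrium, which the algorithm misses whp from the uniform initial state. Randomizing the initial state does not restore the claimed rate. If that state is drawn uniformly from the product of simplices, Theorem 5 shows that the failure probability in the game $U$ is at least a constant times $\lambda^{52\kappa}$. Since κ can be arbitrarily small, no exponent $b>0$ gives a bound $O(\lambda^b)$ for all such games. What remains true is Corollary 1(a).

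Theorem 1 holds in every game satisfying (A1), but it determines the final vertex only when the relevant elimination paths agree on it. We do not know the answer for constant-sum games whose equilibrium uses three or more actions for each player. Nor do we know the limiting probabilities in Theorem 2 when the smallest gain is attained more than once.
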